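# Gromov-Hausdorff Approximation of Surfaces by Graphs with Error Independent of the Genus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed orientable Riemannian surface of genus $g$ and area $A$ is known to lie within Gromov-Hausdorff distance $O((g+1)^{3/2}\sqrt A)$ of a metric graph with at most $g$ independent cycles. We remove the dependence on the genus: there is always such a graph within distance $C\sqrt A$, where $C$ is a universal constant. Up to the value of $C$, this is optimal in every genus. More generally, if a compact geodesic space has two-dimensional Hausdorff content less than $A$, then it maps onto a finite metric graph with additive distortion at most $C\sqrt A$, by a continuous map that is surjective on fundamental groups. These are existence results; we do not give an efficient algorithm.

## 1 Introduction

**Motivation.** Every compact geodesic space is a Gromov-Hausdorff limit of finite metric graphs [3, Proposition 7.5.5]. In general these graphs have many cycles that reflect nothing in the topology of the space. To summarize a space, one wants a graph that reproduces its distances and whose cycles all come from loops in the space.

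The usual tool is the Reeb graph $G$ of the distance to a base point. Chazal and Sun [4] bound its error by $(\beta_1(G)+1)M$, where $\beta_1$ is the first Betti number and $M$ is the largest diameter of a fiber. They then bound $M$ when the space is already known to be close to some graph. For surfaces, small area can replace this hypothesis, by work of Gromov [7] and Zinov'ev [15]. In both settings the bound deteriorates with the number of cycles, because a geodesic can pick up an error at each of them. For Reeb quotient maps of distance functions, some such loss is unavoidable (Example 5.2). We ask whether a better choice of graph avoids it.

**Contribution.** We show that area alone controls the error. Below, $HC_2$ denotes the two-dimensional Hausdorff content.

**Theorem 4.2.** *There is a universal constant $C$ with the following property. Let $X$ be a compact geodesic space and let $A>HC_2(X)$. Then there are a finite metric graph $G$ and a continuous surjection $\varphi:X\to G$, surjective on fundamental groups, such that*
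$$|d_X(x,y)-d_G(\varphi(x),\varphi(y))|\le C\sqrt A\qquad\text{for all }x,y\in X.$$

**Corollary 4.3.** *Let $\Sigma$ be a closed connected orientable Riemannian surface of genus $g$. There is a finite metric graph $G$ with $\beta_1(G)\le g$ and $d_{GH}(\Sigma,G)\le C\sqrt{\operatorname{Area}(\Sigma)}$, where $C$ is universal.*

Proposition 5.1 gives a matching lower bound for every $g$. The graph $G$ is obtained from the nerve of a cover, in two steps.

- We cover $X$ by connected open sets, no three of which share a point, whose squared diameters add up to $O(A)$. This step is short (Lemma 4.1).
- We choose one point in each set, and use the distances between these points as edge lengths. An arbitrary choice guarantees only an error of the order of the sum of the diameters. Theorem 3.1, the main part of the work, shows that some choice has error bounded by a constant times their $\ell^2$ norm.

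**Related work.** Gromov [7, Appendix 1] used Reeb graphs to approximate surfaces, and Zinov'ev [15] obtained a distortion bound of order $(g+1)^{3/2}\sqrt{\operatorname{Area}}$. Mémoli and Okutan [10] extended this bound to higher dimensions in terms of a thickness parameter. Gelbukh [6] replaced the Betti number in such bounds by the corank of the fundamental group. To our knowledge, the exponent $3/2$ had not been improved. Approximation with a prescribed Betti number is studied systematically in [11].

A bound independent of the topology was known for the *fibers* of a map to a graph. This is the two-dimensional case of the width inequality of Guth [8], extended to Hausdorff content by Liokumovich, Lishak, Nabutovsky and Rotman [9] and reproved by Papasoglu [13]. Theorem 4.2 strengthens the global form of that case from fibers to all distances. The two properties are different: Davies, Hatzel and Hickingbotham [5] construct maps to graphs with fibers of diameter one whose additive distortion is arbitrarily large for every choice of edge lengths.

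We borrow several ideas. The proof of Lemma 4.1 removes balls at a critical radius, as in proofs of the filling inequality [7, 14], and uses a coarea argument as in [13]. Making one geodesic exact and rerouting the others along it is familiar from additive spanners [2] and from the work of Nguyen, Scott and Seymour [12]. The word "portal" comes from [1], and exponential penalties are a standard device in optimization.

Section 2 fixes notation. Section 3 treats the choice of points, and Section 4 deduces the approximation theorems. Section 5 contains examples, and Section 6 open questions.

## 2 Preliminaries: distortion, Hausdorff content and chains

The *distortion* of a map $\varphi:X\to Y$ between metric spaces is the supremum of $|d_X(x,x')-d_Y(\varphi(x),\varphi(x'))|$. If $\varphi$ is onto, then $d_{GH}(X,Y)$ is at most half the distortion [3]. Metric graphs are connected and have positive edge lengths.

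For a compact metric space $X$, the content $HC_2(X)$ is the infimum of $\sum R_i^2$ over finite covers by open balls of radii $R_i$. The area of a Riemannian surface is its two-dimensional Hausdorff measure, so $HC_2(\Sigma)<2\operatorname{Area}(\Sigma)$.

Let $Q$ be a finite connected simple graph with vertex set $V$. Let $(K_v)_{v\in V}$ be nonempty compact subsets of a metric space, and put $r_v=\operatorname{diam}K_v$. For $S\subset V$ we write
$$w(S)=\sum_{v\in S}r_v,\qquad m(S)=\sum_{v\in S}r_v^2,\qquad r(S)=\max_{v\in S}r_v,$$
with $r(\emptyset)=0$. We call $w(S)$ the *weight* and $m(S)$ the *mass* of $S$.

A *chain* from $u$ to $v$ is a sequence $(v_0,x_0),\dots,(v_k,x_k)$, where $v_0=u,\dots,v_k=v$ is a walk in $Q$ and $x_i\in K_{v_i}$. Its *steps* are its pairs of consecutive terms, and its length is $\sum d(x_i,x_{i+1})$. Let $D_K(u,v)$ be the least length of a chain from $u$ to $v$. We write $\Gamma[a,b]$ for the part of a chain $\Gamma$ between $a$ and $b$, reversed if necessary. The triangle inequality gives two facts.

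- Moving $x_i$ inside $K_{v_i}$ changes the length of each adjacent step by at most $r_{v_i}$. So two chains with a common end vertex $v$ can be joined, keeping either of their two points in $K_v$, at an extra length of at most $r_v$.
- If $v_i=v_j$ with $i<j$, deleting the terms $i+1,\dots,j$ does not increase the length. So $D_K$ is attained by a *simple* chain, that is, one with no repeated vertex.

To *pin* a vertex $v$ is to replace $K_v$ by a single point $p_v\in K_v$, called its *portal*.

## 3 Choosing one point in each set

This section proves the following theorem.

**Theorem 3.1.** *There is a universal constant $C$ such that, for all $Q$ and $(K_v)$ as above, all vertices can be pinned so that no $D_K(u,v)$ increases by more than $C\big(\sum_v r_v^2\big)^{1/2}$.*

It is enough to pin a fixed fraction of the mass.

**Proposition 3.2.** *If $m(V)=1$, a set of vertices of mass at least $1/4$ can be pinned so that no $D_K(u,v)$ increases by more than a universal constant.*

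Here is the plan. We charge a toll $\theta_vr_v$ at each unpinned vertex. When $\theta_v=1$, the toll pays for an arbitrary portal. We minimize an energy that rewards high tolls and penalizes errors. If much of the mass still has low tolls, the optimality conditions produce a measure on shortest chains that overlap heavily. But pinning vertices along one of these chains lets the others follow it and save tolls, which lowers the energy. The difficulty is that the $r_v$ may occupy arbitrarily many scales. We group the scales into levels, and treat overlaps within a level and across levels separately.

We use a large constant $H\ge2$, fixed in Section 3.5, and a constant $\tau>0$ that is sufficiently small in terms of $H$. In Sections 3.1–3.5, the letter $C$ denotes universal constants that do not depend on $H$ or $\tau$.

### 3.1 Levels, links and routes

Assume $m(V)=1$. The vertices with $r_v>\tau$ have weight at most $1/\tau$, so pinning them arbitrarily costs at most $2/\tau$. If their mass is at least $1/3$, Proposition 3.2 follows.

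Otherwise, take $\rho_1\in\{\tau,\tau^{10}\}$ and put
$$\rho_{l+1}=\rho_l^{100},\qquad V_l=\{v:\rho_l^{10}<r_v\le\rho_l\},\qquad \varepsilon_l=\rho_l^{1/5},\qquad \eta_l=\rho_l^{-1/4}.$$
The two choices of $\rho_1$ together cover all diameters in $(0,\tau]$, so we may assume $m(\bigcup_lV_l)\ge1/3$. Vertices of $V_l$ have *level* $l$, and all other vertices have level $\infty$. At most $\rho_l^{-20}$ vertices have level at most $l$. We use without comment numerical inequalities that hold because $\tau$ is small, such as $\sum_{i\ge l}\varepsilon_i\le2\varepsilon_l$.

A *state* declares each vertex of finite level either pinned, with a given portal, or *free*, with a given number $\theta_v\in[0,1]$. In the *initial state* all these vertices are free and $\theta_v=0$.

An *$l$-chain* is a chain with two properties:

- all its vertices, except possibly the first, have level at least $l$;
- it uses the portal at every pinned vertex of level exactly $l$.

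Its *cost* is its length plus its tolls: each step pays $\theta_vr_v$ for each of its two end vertices $v$ that is free and of level $l$. Portals and tolls of other levels are ignored; the levels will be reconciled in Lemma 3.9. The two facts of Section 2 also hold for costs.

A *link of level $l$* is a pair $e=(a,b)$ of distinct vertices, with $a$ of level at most $l$ and $b\in V_l$, such that there is an $l$-chain from $a$ to $b$. The set of links does not depend on the state, and at most $\rho_l^{-40}$ links have level $l$. Let $c(e)$ be the least cost of an $l$-chain from $a$ to $b$.

A *route* from $a_0$ to $a_k$ is a sequence of links $(a_0,a_1),\dots,(a_{k-1},a_k)$ of strictly increasing levels. It may be empty. Let $\delta(a,q)$ be the least total cost of a route from $a$ to $q$, and let $\delta_0(a,q)$ be its value in the initial state. Then $\delta\ge\delta_0$.

A route ending at $b$ can be joined to a route starting at $b$. If the two links at $b$ have the same level, we join their chains to form one link, which we drop if its ends coincide. The other links are unchanged. Hence
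$$\delta(a,q)\le\delta(a,b)+\delta(b,q)+r_b.\tag{1}$$

Let $U$ be a set of vertices on a simple chain. We lay out $U$ on the real line in the order of the chain, placing consecutive elements $u,u'$ at distance $r_u+r_{u'}$. For a set or a chain $S$, let $\operatorname{span}_U(S)$ be the diameter of $U\cap S$ in this layout, or $0$ if $U\cap S$ is empty.

**Lemma 3.3.** *Let $\Gamma$ be a simple $l$-chain of least cost for some link. Let $U$ be a set of free vertices of level $l$ on $\Gamma$, all with $\theta_v\ge\theta$. Pin them at the points of $\Gamma$. If $\Gamma'$ was a simple chain of least cost for a link $e$ of level $l$, then the change in $c(e)$ is at most*
$$\Delta_e=4\,r(U\cap\Gamma')-\theta\operatorname{span}_U(\Gamma').$$
*The costs of links of other levels do not change.*

*Proof.* The last assertion is immediate. If $\Gamma'$ misses $U$, it remains an $l$-chain of the same cost.

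Otherwise put $r=r(U\cap\Gamma')$. Let $u,u'$ be the first and last elements of $U\cap\Gamma'$ along $\Gamma$, and let $a,b$ be the first and last along $\Gamma'$. Before pinning, the minimality of $\Gamma$ gives
$$\operatorname{cost}\Gamma[u,u']\le\operatorname{cost}\Gamma'[u,u']+2r\le\operatorname{cost}\Gamma'[a,b]+2r.$$
Pinning lowers the cost of $\Gamma[u,u']$ by at least $\theta\operatorname{span}_U(\Gamma')$, and $\Gamma[a,b]$ is a part of $\Gamma[u,u']$. Replace $\Gamma'[a,b]$ by $\Gamma[a,b]$, paying at most $2r$ for the two junctions. The result is an $l$-chain of the new state with the required cost. ∎

### 3.2 An extremal state

Give each link $e$ of level $l$ a *slack* $s_e\in[0,\varepsilon_l]$, and write $\eta_e=\eta_l$. Define $\delta_s$ like $\delta$, with link costs $c(e)+s_e$. Let $\Pi$ be the set of pairs $(a,q)$ joined by a nonempty route. The *energy* is
$$F=\max_{\Pi}(\delta_s-\delta_0)+\sum_{(a,q)\in\Pi}r_a^2r_q^2\,(\delta_s-\delta_0)(a,q)+\sum_e \exp(-\eta_es_e)+H\sum_{v\text{ free}}r_v^2\big(2-\theta_v^{1/8}\big).$$
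For each set of pinned vertices, $F$ is a continuous function of the remaining parameters, which range over a compact set. **We fix a state and slacks that minimize $F$.** The initial state with maximal slacks shows that $F\le3H$. All four terms are nonnegative, so
$$\delta_s-\delta_0\le3H\quad\text{on }\Pi.\tag{2}$$

For each link, fix a simple chain of least cost. For each pair in $\Pi$, fix a route realizing $\delta_s$. The letters $P$ and $R$ will denote these chosen routes. The lengths of the chains of a route add up to at least $\delta_0$. So, by (2), the tolls on a chosen route add up to at most $3H$.

Given a measure $\nu$ on the chosen routes, let $\nu(e)$ be the measure of the routes that use the link $e$. For $v\in V_l$, let $\nu(v)$ be the measure of the routes whose chain of level $l$ contains $v$.

**Lemma 3.4.** *There is a measure $\nu$ of total mass at most $2$ with the following properties.*

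1. *If $v$ is free and $\theta_v<1$, then $\theta_v>0$ and $\frac{H}{16}r_v\theta_v^{-7/8}\le\nu(v)\le\frac H8r_v\theta_v^{-7/8}$.*
2. *If $e$ has level $l$, then $s_e\ge1/\eta_l$ and $|\exp(-\eta_ls_e)-\nu(e)/\eta_l|\le \exp(-\eta_l\varepsilon_l)$.*

*Proof.* Let the $\theta_v$ and $s_e$ vary, but evaluate $\delta_s$ on the fixed routes and chains. This gives a function $\tilde F\ge F$ with equality at our minimizer, which therefore also minimizes $\tilde F$.

The first term of $\tilde F$ is a maximum of affine functions, and the other terms are convex. By the minimax theorem, we can replace the maximum by an average with respect to some probability measure $\nu_0$ on $\Pi$, and our point remains a minimizer. Give the route of $(a,q)$ the measure $\nu_0(a,q)+r_a^2r_q^2$. This defines $\nu$.

The variables now separate. The number $\theta_v$ minimizes
$$\tilde\nu(v)r_v\theta-Hr_v^2\theta^{1/8}\quad\text{on }[0,1].$$
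Here $\nu(v)\le\tilde\nu(v)\le2\nu(v)$, because a vertex of a simple chain lies on one or two steps. The derivative at $0$ is $-\infty$, and it vanishes at an interior minimum. This proves the first assertion.

Similarly, $s_e$ minimizes $\nu(e)s+\exp(-\eta_ls)$ on $[0,\varepsilon_l]$. If $s_e<\varepsilon_l$, then $\eta_l\exp(-\eta_ls_e)\le\nu(e)\le2$. This forces $s_e\ge1/\eta_l$, so the derivative vanishes. If $s_e=\varepsilon_l$, then $0\le\nu(e)/\eta_l\le \exp(-\eta_l\varepsilon_l)$. The second assertion holds in both cases. ∎

Until the end of Section 3.4, fix $\theta\in\{1/2,1/4,\dots\}$. Let $V^\theta$ be the set of free vertices with $\theta\le\theta_v<2\theta$, and put $\Lambda=H\theta^{-7/8}$. By Lemma 3.4,
$$\Lambda r_v/32\le\nu(v)\le\Lambda r_v\qquad(v\in V^\theta).\tag{3}$$
Let $R_l$ be the set of vertices of $V^\theta\cap V_l$ on the chain of level $l$ of $R$. It is empty if $R$ has no link of that level. We say that $R$ and $P$ *meet at level $l$* if $R_l\cap P_l\ne\emptyset$, and we put
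$$\mu_l=(\nu\otimes\nu)\{(R,P):R\text{ and }P\text{ meet at level }l\}.$$

### 3.3 Bounding the weight within one level

The next lemma expresses that pinning along a chosen chain cannot lower the energy.

**Lemma 3.5.** *For every $P$, $l$ and $U\subset P_l$,*
$$\int\min\big(\theta\operatorname{span}_U(R_l),\,1/\eta_l\big)\,d\nu(R)\le16\int r(U\cap R_l)\,d\nu(R).$$

*Proof.* Assume $U\neq\emptyset$, and drop the index $l$ from $\rho,\varepsilon,\eta$. Pin $U$ as in Lemma 3.3. For each link of level $l$, replace $s_e$ by $\min(\varepsilon,s_e-\Delta_e)$. This is nonnegative, because $\Delta_e\le4\rho\le1/\eta\le s_e$.

No quantity $c(e)+s_e$ increases, so the first two terms of $F$ do not increase. The last term decreases by at least $\rho^{20}$. Since $|\exp(\eta\Delta_e)-1|\le1$, minimality and Lemma 3.4 give
$$\rho^{20}\le\sum_e\Big(\exp(-\eta\varepsilon)+\exp(-\eta s_e)\big(\exp(\eta\Delta_e)-1\big)\Big)\le2\rho^{-40}\exp(-\eta\varepsilon)+\frac1\eta\sum_e\nu(e)\big(\exp(\eta\Delta_e)-1\big),$$
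where $e$ runs over the links of level $l$. As $\eta\varepsilon=\rho^{-1/20}$, the last sum must be nonnegative. The lemma follows from the inequality
$$\exp(x-y)-1\le2x-\tfrac12\min(y,1)\qquad(0\le x\le1,\ y\ge0).\qquad∎$$

Put $M=520$. Let $U\subset P_l$ and let $\sigma$ satisfy $r(U)\le\sigma\le\rho_l$. Cut the layout of $U$ by a uniformly shifted grid of period $M\sigma/\theta$. We call the resulting parts of $U$ the *$\sigma$-blocks*.

**Lemma 3.6.** *Let $N(R)$ be the number of $\sigma$-blocks that meet $R_l$. Then*
$$\mathbb E\int(N(R)-1)_+\,d\nu(R)\le\frac18\int\frac{r(U\cap R_l)}{\sigma}\,d\nu(R).$$

*Proof.* Let $J$ be the integral on the right, and write $\eta=\eta_l$. Call $R$ *wide* if $\theta\operatorname{span}_U(R_l)>1/\eta$. Counting grid points in the span gives
$$\mathbb E(N(R)-1)_+\le\frac{\theta\operatorname{span}_U(R_l)}{M\sigma}.$$
By Lemma 3.5, the routes that are not wide contribute at most $16J/M$.

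For the wide routes, cut the layout into half-open intervals of length $1/(\theta\eta)$, obtaining parts $U^1,\dots,U^k$. The tolls on $P$ are at most $3H$, so $\theta w(U)\le3H$ and $k\le7H\eta$. By Lemma 3.5,
$$k\,\nu(\text{wide})\le16k\eta\sigma J\le112H\rho_l^{1/2}J\le J/M.$$
A route that is not wide meets at most two of the $U^i$. Moreover, the truncation in Lemma 3.5 has no effect for $U^i$. Hence
$$\sum_i\int\theta\operatorname{span}_{U^i}(R_l)\,d\nu\le16\big(2\sigma J+k\sigma\,\nu(\text{wide})\big)\le48\sigma J.$$
Finally,
$$\mathbb EN(R)\le k+\sum_i\frac{\theta\operatorname{span}_{U^i}(R_l)}{M\sigma},$$
so the wide routes contribute at most $49J/M$. The total is $65J/M=J/8$. ∎

A level contains many dyadic scales. The next estimate does not depend on their number.

**Lemma 3.7.** *For every $l$,*
$$\int w(P_l)\,d\nu(P)\le C\,\theta^{-3/4}\sqrt{\mu_l\;m(V^\theta\cap V_l)}.$$

*Proof.* Put $n=\lceil\theta^{-1/2}\rceil$ and $\sigma_j=2^{-j}\rho_l$. For a fixed $P$, we define random sets $P_l=U_0\supset U_1\supset\cdots$ with $r(U_j)\le\sigma_j$. Stage $j$ goes as follows.

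1. Cut $U_j$ into $\sigma_j$-blocks, using its own layout and an independent shift.
2. Call $v\in U_j$ *large* if $r_v>\sigma_j/2$. *Mark* each block that contains a large vertex, and choose one such vertex as its *leader*.
3. Give one tick to every vertex of every marked block.
4. Remove the large vertices and those that have $n$ ticks. What remains is $U_{j+1}$.

Every vertex is eventually removed, and it lies in a marked block at that stage.

Let $T(R)$ be the number of marked blocks, over all stages, that meet $R_l$. Let $N_j(R)$ be the number of all blocks of stage $j$ that meet $R_l$. We claim that
$$T(R)\le n\,\mathbf 1_{\{R_l\cap P_l\ne\emptyset\}}+2\sum_j(N_j(R)-1)_+,\qquad\sum_j\frac{r(U_j\cap R_l)}{\sigma_j}\le2T(R).\tag{4}$$

For the first inequality, let $q$ be a vertex of $R_l\cap P_l$ that is removed last. When $N_j(R)=1$, the block meeting $R_l$ contains $q$. Such a block is marked at most $n$ times, since $q$ receives a tick each time. When $N_j(R)\ge2$, we have $N_j(R)\le2(N_j(R)-1)$.

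For the second inequality, a vertex of $U_j\cap R_l$ is removed at some stage $j'\ge j$. It has $r_v\le2^{j-j'}\sigma_j$, and stage $j'$ contributes to $T(R)$. Summing a geometric series for each contributing stage proves the claim.

Apply Lemma 3.6 at each stage, conditionally on the earlier stages. With (4), it gives
$$\mathbb E\int T\,d\nu\le n\,\nu\{R:R_l\cap P_l\neq\emptyset\}+\tfrac12\,\mathbb E\int T\,d\nu.$$
Integrating over $P$, we obtain
$$\iint\mathbb E\,T\,d\nu\,d\nu\le2n\mu_l.\tag{5}$$

Let $f(v)$ be the integral over $P$ of the probability that $v$ becomes a leader. Let $h(v)$ be the same integral for the probability that $v$ becomes large. Both are at most $\nu(v)$. A $\sigma_j$-block has weight at most $M\sigma_j/\theta$, so it contains at most $2M/\theta$ large vertices. Counting the leaders and the large vertices that lie in $R_l$, we get from (5)
$$\sum_vf(v)^2\le\sum_vf(v)\nu(v)\le2n\mu_l,\qquad\sum_vh(v)^2\le\sum_vh(v)\nu(v)\le\frac{2M}\theta\,2n\mu_l.$$

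A vertex that never becomes large lies in $n$ marked blocks. Each marked block weighs at most $2M/\theta$ times its leader. Therefore, by the Cauchy-Schwarz inequality,
$$\int w(P_l)\,d\nu\le\sum_vh(v)r_v+\frac{2M}{\theta n}\sum_vf(v)r_v\le\Big(\sqrt{\frac{2M}\theta}+\frac{2M}{\theta n}\Big)\sqrt{2n\mu_l\;m(V^\theta\cap V_l)}.$$
The choice of $n$ gives the result. ∎

### 3.4 Bounding the number of levels at which two routes meet

Here we use the second term of the energy.

**Lemma 3.8.** $\ \sum_l\mu_l\le C\log(H/\theta)$.

*Proof.* Call $l$ *late* if $\rho_l\le(\theta/H)^{100}$. At most $100\log_2(H/\theta)$ levels are not late, and each $\mu_l$ is at most $4$. It remains to bound the sum over late levels by a constant. Put $\gamma_l=\rho_l^{1/10}$. For late $l$ we have $\Lambda\le\rho_l^{-1/100}$ and $\theta\gamma_l\ge10\varepsilon_l$. Also $\sum_{l\text{ late}}\gamma_l\le1/\Lambda$.

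*Step 1: discarding levels of small weight.* Call a late level $j$ *poor* for $R$ if
$$\sum_{i\ge j}w(R_i)<1/\Lambda,\qquad\text{or}\qquad\sum_{l<i\le j}w(R_i)<\gamma_l\ \text{ for some late }l<j.$$
The total weight of $R$ in its poor levels is at most $1/\Lambda+\sum_{l\text{ late}}\gamma_l\le2/\Lambda$. By (3), meetings at levels that are poor for one of the two routes contribute at most $8$ to $\sum\mu_l$.

For late $l$, let $\mathcal E_l$ be the set of pairs $(R,P)$ that meet at level $l$ and at some level $l'>l$ with
$$\sum_{l<i<l'}w(P_i)\ge\gamma_l,\qquad\sum_{i>l'}w(R_i)\ge1/\Lambda.\tag{6}$$
Suppose that $R$ and $P$ meet at late levels $l_1<\dots<l_k$ that are poor for neither. Then $(R,P)\in\mathcal E_{l_j}$ for every $j\le k-3$: take $l'=l_{j+2}$, and use that $l_{j+1}$ and $l_{j+3}$ are not poor. Consequently
$$\sum_{l\text{ late}}\mu_l\le20+\sum_{l\text{ late}}(\nu\otimes\nu)(\mathcal E_l).\tag{7}$$

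*Step 2: parts of chosen routes are nearly optimal.* Let $u\in R_i$ and $v\in R_j$ with $i<j$. Let $|R[u,v]|$ be the total cost of the part of the chain of level $i$ after $u$, the chains of the intermediate levels, and the part of the chain of level $j$ before $v$. Then
$$\delta(u,v)\le|R[u,v]|\le\delta(u,v)+3\varepsilon_i.\tag{8}$$
The first inequality holds because these pieces define a route. For the second, replace them in $R$ by a route realizing $\delta(u,v)$, joining as in (1). The junctions cost at most $2\rho_i$. Links of level below $i$ are unchanged, and the slacks of the others add up to at most $2\varepsilon_i$. Since $R$ realizes $\delta_s$, the inequality follows.

*Step 3: bounding the measure of $\mathcal E_l$.* Fix $P$ and a late level $l$. Pin all the sets $P_i$ with $i>l$ at the points of the chains of $P$, and keep the slacks. Let $\delta'$ be the new value of $\delta$. By Lemma 3.3, no value of $\delta$ or $\delta_s$ increases by more than $8\rho_{l+1}$.

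Let $(R,P)\in\mathcal E_l$, and choose $a\in R_l\cap P_l$ and $b\in R_{l'}\cap P_{l'}$. Take any $q\in R_i$ with $i>l'$. By (8),
$$\delta(a,q)\ge|R[a,b]|+|R[b,q]|-3\varepsilon_l\ge|P[a,b]|+\delta(b,q)-6\varepsilon_l.$$
The chains of $P$ remain valid in the new state. By (6), they lose at least $\theta\gamma_l$ in tolls between $a$ and $b$. So (1) gives
$$\delta'(a,q)\le|P[a,b]|-\theta\gamma_l+\delta(b,q)+9\rho_{l+1}\le\delta(a,q)-3\varepsilon_l.$$
The slacks on a route starting at $a$ add up to at most $2\varepsilon_l$. Hence $\delta_s(a,q)$ decreases by at least $\varepsilon_l$.

Let $B$ be the set of $q\in V^\theta$ for which $\delta_s(a,q)$ decreases by at least $\varepsilon_l$ for some $a\in V_l$. The last two terms of $F$ do not increase, so minimality gives
$$0\le16\rho_{l+1}-\rho_l^{20}\varepsilon_l\,m(B).$$
Thus $m(B)\le\rho_l$. By (6), every $R$ with $(R,P)\in\mathcal E_l$ satisfies $w(B\cap\bigcup_iR_i)\ge1/\Lambda$. By (3), the integral of this weight over all $R$ is at most $\Lambda m(B)$. These routes $R$ therefore have measure at most $\Lambda^2\rho_l\le\rho_l^{1/2}$. Integrating over $P$ and substituting in (7) completes the proof. ∎

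### 3.5 Assembling the levels

Combining (3), Lemma 3.7, the Cauchy-Schwarz inequality and Lemma 3.8, we get
$$\frac{\Lambda}{32}m(V^\theta)\le\sum_l\int w(P_l)\,d\nu(P)\le C\theta^{-3/4}\sqrt{m(V^\theta)\log(H/\theta)}.$$
Since $\Lambda=H\theta^{-7/8}$, this means
$$m(V^\theta)\le CH^{-2}\theta^{1/4}\log(H/\theta).$$
We now fix $H$ so that the sum of these bounds over $\theta=1/2,1/4,\dots$ is at most $1/12$.

Let $Z$ consist of the pinned vertices and the free vertices with $\theta_v=1$. Then $m(Z)\ge1/3-1/12=1/4$. Pin the free vertices of $Z$ arbitrarily and remove all tolls. No link cost increases, because a toll with $\theta_v=1$ pays for moving a point anywhere in $K_v$. Denote the resulting link costs by $c^*(e)$. By (2), every $(a,q)\in\Pi$ has a route of $c^*$-cost at most $\delta_0(a,q)+3H$.

So far each link respects only the portals of its own level. The wide gaps between levels let us repair this.

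**Lemma 3.9.** *The portals of $Z$ can be moved so that the following holds. For every route, its ends are joined by a chain that uses the portal at every vertex of $Z$ it visits, and whose length exceeds the $c^*$-cost of the route by at most $6\rho_1$.*

*Proof.* Call a chain *$l$-correct* if all its vertices except possibly the first have level at least $l$, and it uses the current portal at every vertex of $Z$ of level at least $l$.

We treat the finitely many nonempty levels in decreasing order. At stage $l$ we move only portals of level greater than $l$. We show that after stage $l$, every route whose links have level at least $l$ has an $l$-correct chain between its ends, with excess length at most $3\sum_{i\ge l}\rho_i$.

At the start of stage $l$, the portals of level $l$ have not been moved. The chains obtained earlier become $l$-correct after moving their first point, at a cost of at most $\rho_l$.

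Take the links $e$ of level $l$ one at a time. Choose a simple $l$-chain $\Gamma_e$ of length $c^*(e)$. For each vertex of $Z$ of level greater than $l$ on $\Gamma_e$, move its portal to the point of $\Gamma_e$. Then $\Gamma_e$ is $l$-correct.

Any chain that was $l$-correct just before this move can be rerouted along $\Gamma_e$, between the first and last of these vertices that it visits. Since $\Gamma_e$ is a shortest $l$-chain, the argument of Lemma 3.3 shows that this adds at most $4\rho_{l+1}$ to its length. The new chain is $l$-correct. Over the whole stage, the repairs add at most $4\rho_l^{-40}\rho_{l+1}\le\rho_l/2$ to each chain.

A route as above consists of at most one link of level $l$, followed by links of higher level. Joining the two corresponding chains costs at most $\rho_l$. The stage thus adds at most $3\rho_l$ in all. ∎

*Proof of Proposition 3.2.* Use the portals of Lemma 3.9. Take a simple chain realizing the original value of $D_K(u,v)$. If it has no vertex of finite level, it is unaffected. Otherwise let $a_0$ be one of its vertices of least level.

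Follow the chain from $a_0$ towards $v$. As long as there are vertices of finite level after $a_i$, consider those of least level among them, and let $a_{i+1}$ be the last one. The pairs $(a_i,a_{i+1})$ form a route from $a_0$ to the last vertex $q$ of finite level. So the part of the chain from $a_0$ to $q$ has length at least $\delta_0(a_0,q)$. By Lemma 3.9, we can replace it by a chain that respects the portals, at an extra length of at most $3H+6\rho_1$.

Do the same from $a_0$ towards $u$, and join the pieces. The total increase is at most $6H+15\rho_1\le7H$. ∎

*Proof of Theorem 3.1.* Apply Proposition 3.2 repeatedly, rescaling each time. A pinned set has diameter zero, so each round multiplies the total mass by at most $3/4$. After finitely many rounds all sets are points. The total increase is at most a universal constant times $\sqrt{m(V)}\sum_{i\ge0}(3/4)^{i/2}$. ∎

## 4 Approximation of geodesic spaces with nerve graphs

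### 4.1 A cover whose nerve is a graph

**Lemma 4.1.** *Let $X$ be a compact geodesic space and let $A>HC_2(X)$. Then $X$ has a finite cover by path connected open sets $U_v$ such that no point lies in three of them and $\sum_v(\operatorname{diam}U_v)^2\le4096A$.*

*Proof.* We maintain a finite family of *active* path connected open sets $B$, each with a positive size $\omega(B)\ge\operatorname{diam}B$. We start with a cover by balls for which $\sum\omega(B)^2\le4A$. Each step produces one set $U_v$ and reduces the number of active sets.

Choose an active set $B_0$. For an active set $B$, let $t(B)$ be the minimum of $\omega(B_0)+\dots+\omega(B_{k-1})$ over sequences $B_0,\dots,B_k=B$ of active sets in which consecutive sets intersect. Thus $t(B_0)=0$, and $t(B)=\infty$ if there is no such sequence. Put
$$\alpha(R)=\sum_{t(B)\le R}\omega(B)^2.$$
Among the numbers $R=2^i\omega(B_0)$ with $i\ge0$, take the largest for which $\alpha(R)\ge R^2/32$. Then $\alpha(2R)<R^2/8$.

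Let $\mathcal S_s$ be the family of active sets with $t(B)\le s<t(B)+\omega(B)$. We have
$$\int_R^{2R}\sum_{B\in\mathcal S_s}\omega(B)\,ds\le\alpha(2R)<R^2/8.$$
So for some $s\in[R,2R]$, the sizes in $\mathcal S_s$ add up to at most $R/8$.

Let $U$ be the union of the active sets with $t(B)+\omega(B)\le s$. These include $B_0$, and each of them is linked to $B_0$ by a sequence of such sets of total size at most $s$. Hence $U$ is path connected and $\operatorname{diam}U\le4R$. Output $U$ and delete its constituents from the active family. Then merge each connected component of the intersection graph of $\mathcal S_s$ into a single active set, adding the sizes.

This step lowers $\sum\omega(B)^2$ by at least
$$\alpha(s)-(R/8)^2\ge R^2/64\ge(\operatorname{diam}U)^2/1024,$$
which gives the bound on the diameters.

Every remaining active set that met $U$ belonged to $\mathcal S_s$. After the merging, each point of $U$ therefore lies in at most one active set, and so in at most one later output set. Hence no point lies in three output sets. ∎

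### 4.2 Bounding the distortion

**Theorem 4.2.** *There is a universal constant $C$ with the following property. Let $X$ be a compact geodesic space and let $A>HC_2(X)$. Then there are a finite metric graph $G$ and a continuous surjection $\varphi:X\to G$, surjective on fundamental groups, whose distortion is at most $C\sqrt A$.*

*Proof.* Put $\sigma=64\sqrt A$. Let $Q$ be the nerve of the cover of Lemma 4.1. It is a connected graph; let $V$ be its vertex set. Apply Theorem 3.1 to the closures $K_v$ of the sets $U_v$, obtaining portals $p_v$. Let $G$ be the graph $Q$ in which the edge $uv$ has length $d_X(p_u,p_v)+\sigma/|V|$. These lengths are positive and at most $3\sigma$.

Let $x\in U_u$ and $y\in U_v$. Subdivide a geodesic from $x$ to $y$ into pieces, each contained in one set of the cover. This gives a chain from $u$ to $v$ of length at most $d_X(x,y)$. By Theorem 3.1,
$$d_X(x,y)-2\sigma\le d_X(p_u,p_v)\le d_G(u,v)\le d_X(x,y)+C\sigma+\sigma.$$
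Take a partition of unity whose $v$-th function is positive exactly on $U_v$. It defines a continuous map $\varphi:X\to G$ that sends $U_v$ into the open star of $v$. So $\varphi(x)$ is within $3\sigma$ of $u$, and $\varphi(y)$ is within $3\sigma$ of $v$. The distortion of $\varphi$ is therefore at most $(C+8)\sigma$.

Given an edge loop $v_0,\dots,v_k=v_0$ of $G$, choose a point in each $U_{v_i}\cap U_{v_{i+1}}$. Join consecutive points by paths inside the corresponding sets, starting and ending at a base point in $U_{v_0}$. Open stars are contractible, so the image of this loop represents the given edge loop. Hence $\varphi$ is surjective on fundamental groups.

It follows that $\varphi(X)$ is a compact connected subset of $G$ that contains every cycle. Replacing $G$ by $\varphi(X)$ only trims hanging trees. This changes neither the fundamental group nor the remaining distances, and it makes $\varphi$ onto. ∎

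**Corollary 4.3.** *Let $\Sigma$ be a closed connected orientable Riemannian surface of genus $g$. There is a finite metric graph $G$ with $\beta_1(G)\le g$ and $d_{GH}(\Sigma,G)\le C\sqrt{\operatorname{Area}(\Sigma)}$, where $C$ is universal.*

*Proof.* Apply Theorem 4.2 with $A=2\operatorname{Area}(\Sigma)$. The map $\varphi^*:H^1(G;\mathbb R)\to H^1(\Sigma;\mathbb R)$ is injective, and the cup product vanishes on its image. The cup product on $H^1(\Sigma;\mathbb R)\cong\mathbb R^{2g}$ is nondegenerate, so $\beta_1(G)\le g$. ∎

With coefficients in $\mathbb Z/2$, the same argument applies to a connected sum of $h$ projective planes and gives $\beta_1(G)\le h/2$.

## 5 Examples

The first example shows that Corollary 4.3 has the right order in every genus.

**Proposition 5.1.** *For every $g\ge0$ there is a closed orientable Riemannian surface $\Sigma$ of genus $g$ such that $d_{GH}(\Sigma,G)\ge\sqrt{\operatorname{Area}(\Sigma)}/160$ for every finite metric graph $G$ with $\beta_1(G)\le g$.*

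*Proof.* Let $Y$ consist of a round unit sphere and $g$ circles of length $2\pi$, each joined to the north pole by its own segment of length $1$. Replacing the one-dimensional part by thin tubes gives a surface $\Sigma$ of genus $g$ with area at most $16$ and $d_{GH}(\Sigma,Y)\le1/40$. It suffices to show that $d_{GH}(Y,G)<1/20$ implies $\beta_1(G)\ge g+1$.

Take a correspondence between $Y$ and $G$ of distortion less than $1/10$. Counting the equator, $Y$ contains $g+1$ isometrically embedded circles at mutual distance at least $2$. Divide each circle into three equal arcs, and subdivide these at spacing at most $1/10$. Choose corresponding points in $G$, and join consecutive ones by geodesics. These geodesics have length at most $1/5$, so we obtain $g+1$ disjoint connected subgraphs.

Suppose one of them is a tree. The three subtrees coming from the three arcs intersect pairwise, so they have a common point. This yields three points of the circle, one on each arc, at mutual distance at most $3/10$, which is impossible. So each of the $g+1$ subgraphs contains a cycle. ∎

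The second example shows that the map in Theorem 4.2 cannot always be the Reeb quotient map of a distance function.

**Example 5.2.** Take $n$ flat half-discs of radius $n^{-1/2}$, and glue them in a row at the ends of their diameters. Join the center of each to a common point $o$ by a segment of length $\sqrt n$. The $n$ semicircles form a connected level set of the distance to $o$, and its two ends are at distance $2\sqrt n$.

Let $X$ consist of two copies of this space glued at $o$. It has area $\pi$ and first Betti number $2(n-1)$. For any base point, the distance function agrees with $d_X(o,\cdot)$, up to a constant, on one of the copies. So its Reeb quotient map has distortion at least $2\sqrt n$. Theorem 4.2 gives a map whose distortion is bounded independently of $n$.

## 6 Discussion

Small two-dimensional content forces a compact geodesic space to be close to a graph whose cycles all come from the space, however many cycles there are. Three questions remain.

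First, Theorem 3.1 uses a global minimizer of the energy, and its constant is large. We do not know how to find comparable portals efficiently, which would be needed to use the result on data.

Second, the graph $G$ is abstract, and we have not shown that the fibers of $\varphi$ are connected. For a surface, it would be interesting to obtain the same bound with an embedded graph carrying its induced length metric.

Third, Proposition 5.1 uses all $g$ available cycles on the handles. We have not determined how fast the error decreases when more than $g$ cycles are allowed.
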